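\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\smce}{\mathsf{smCE}}
\newcommand{\pgap}{\mathsf{pGap}}
\newcommand{\dual}{\mathsf{dual}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\ber}{\mathsf{Ber}}
\newcommand{\id}{\mathrm{id}}

\title{How Short Is the Path from Proper Losses to Calibration?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
B\l asiok, Gopalan, Hu and Nakkiran showed that the smooth calibration error of a predictor is quadratically related to the amount of loss that Lipschitz post-processing can remove. They gave one proof for the squared loss and another for general smooth proper losses. We derive both theorems, with the same hypotheses and constants, from a single one-line inequality that mentions neither losses nor Lipschitz functions. For the squared loss, the post-processing gap is exactly twice the quantity that this inequality bounds. For other losses, one integral makes the comparison. The underlying descent idea is that of the original proof, but one short claim now does the work for which it used seven auxiliary statements.
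\end{abstract}

\section{Introduction}

A predictor of a binary label is usually trained to have small proper loss. We would also like it to be calibrated, so that among the points receiving the prediction $v$, a $v$ fraction have label $1$. The first goal does not imply the second when we optimize over a restricted family of predictors. \citet{BGHN} identified the missing condition: a predictor is nearly calibrated exactly when no Lipschitz adjustment of its output lowers the loss by much. For the squared loss, their main theorem reads
\[
\smce^2\le \pgap\le 2\,\smce,
\]
where $\smce$ is the smooth calibration error \citep{KF,GKSZ,UTC} and $\pgap$ is the largest available decrease in loss. A second form of the theorem covers smooth proper losses, including cross-entropy.

\paragraph{The State of the Proof.}
The simplest proof we know of is the original one, which has three parts. For the squared loss (their Theorem 2.4), each inequality has its own computation, and the lower bound uses two helper statements about maxima and minima of Lipschitz functions. The general form (their Theorem 4.6) is deduced from an auxiliary theorem about multicalibration, which repeats the choice of step size. Finally, the general form is tied to proper losses by four more auxiliary statements, which involve sub-gradients, the Fenchel--Young divergence and two successive conjugations. Later papers apply the theorem \citep{FN,FF} or extend it \citep{Semantic,GSTT25}. We ask: {\bf How much of this argument does the theorem need?}

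\subsection{Our Contributions}

We give a self-contained proof of both forms of the theorem, which is shorter in each of the three parts.
\begin{itemize}
\item {\bf One inequality serves both theorems.} The quadratic relationship follows from the fact that the class of test functions is closed under shrinking. We shrink the whole class by one factor, the calibration error itself (Claim~\ref{claim:shrink}). This gives both bounds in one line, with no step size to choose for each test function or each loss.
\item {\bf The squared loss needs only an identity.} The admissible post-processings are the maps into $[0,1]$ whose slopes lie in $[0,2]$. Clipping visibly preserves this slope condition, so the helper statements disappear and we get an exact formula for $\pgap$.
\item {\bf Properness is used once.} We write the convex potential of a proper loss as an upper envelope of lines. One application of properness then gives every property we need, with no theory of conjugate pairs.
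\end{itemize}

{\bf Attribution.} The theorems and definitions are due to \citet{BGHN}. So is the strategy of taking a small step along a test function, bounding the change in loss to second order, and clipping. The envelope is the classical representation of proper losses \citep{Savage,GR}. Our contribution is the shorter derivation.

{\bf Organization.} Section~\ref{sec:overview} proves the basic inequality and states the theorem for the squared loss, which Section~\ref{sec:sq} proves. Section~\ref{sec:proper} treats general proper losses. Appendix~\ref{sec:related} discusses further related work, and Appendix~\ref{sec:tight} shows that the shrinking and the clipping are both forced.

\section{Overview}
\label{sec:overview}

Fix a distribution $\cD$ on $\X\times\{0,1\}$. Expectations are over $(x,y)\sim\cD$, and all functions are measurable. A predictor is a function $f:\X\to[0,1]$, and $\id$ denotes the identity map.

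We begin with the inequality behind both theorems. In our applications, $r$ is the residual $y-f(x)$, and $W$ consists of test functions evaluated at the prediction.

\begin{claim}
\label{claim:shrink}
Let $r$ be a $[-1,1]$-valued random variable. Let $W$ be a non-empty set of $[-1,1]$-valued random variables that is closed under multiplication by constants in $[0,1]$. Then $\sigma:=\sup_{w\in W}\E[rw]$ satisfies
\[
\sigma^2/2\ \le\ \sup_{w\in W}\E[rw-w^2/2]\ \le\ \sigma .
\]
\end{claim}

\begin{proof}
Since $0\in W$ and $|rw|\le1$, we have $\sigma\in[0,1]$. Hence $\sigma W\subseteq W$, and
\[
\sigma\ \ge\ \sup_{w\in W}\E[rw-w^2/2]\ \ge\ \sup_{w\in W}\E[\sigma rw-\sigma^2w^2/2]\ \ge\ \sigma\cdot\sigma-\sigma^2/2.\qedhere
\]
\end{proof}

\paragraph{Squared loss.} The main theorem compares the following two quantities.

\begin{definition}[Post-processing gap]
Let $K$ be the set of maps $\kappa:[0,1]\to[0,1]$ for which $\kappa-\id$ is $1$-Lipschitz. For a predictor $f$, set
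\[
\pgap_\cD(f):=\sup_{\kappa\in K}\E\big[(y-f(x))^2-(y-\kappa(f(x)))^2\big].
\]
\end{definition}

\begin{definition}[Smooth calibration error]
Let $H$ be the set of $1$-Lipschitz maps $\eta:[0,1]\to[-1,1]$. For a predictor $f$, set
\[
\smce_\cD(f):=\sup_{\eta\in H}\E\big[(y-f(x))\,\eta(f(x))\big].
\]
\end{definition}

\begin{theorem}[\citealp{BGHN}, Theorem 2.4]
\label{thm:sq}
Every predictor $f$ and distribution $\cD$ satisfy
\[
\smce_\cD(f)^2\le\pgap_\cD(f)\le2\,\smce_\cD(f).
\]
\end{theorem}

\paragraph{Other losses.} For cross-entropy, post-processing acts on the logit of the prediction, and for a general proper loss it acts on an analogous \emph{dual prediction}. After rescaling, a step $w$ then lowers the loss by an amount between $rw-w^2/2$ and $rw$. Claim~\ref{claim:shrink} controls both ends of this range, which gives Theorem~\ref{thm:dual}.

\section{The Post-processing Gap of the Squared Loss}
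\label{sec:sq}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Write $v=f(x)$ and $r=y-v$. By Claim~\ref{claim:shrink} with $W=\{\eta(v):\eta\in H\}$, it suffices to prove
\begin{equation}
\label{eq:exact}
\pgap_\cD(f)=\sup_{\eta\in H}\E\big[2r\eta(v)-\eta(v)^2\big].
\end{equation}
The expression in brackets is $r^2-(r-\eta(v))^2$, the decrease in loss under $\kappa=\id+\eta$. Every member of $K$ has this form with $\eta\in H$, which gives ``$\le$''.

For ``$\ge$'', take $\kappa=\id+\eta$ with $\eta\in H$, and let $\clip(u)$ be the point of $[0,1]$ nearest to $u$. Saying that $\kappa-\id$ is $1$-Lipschitz is the same as saying that $\kappa$ is non-decreasing and $2$-Lipschitz. Since $\clip$ is non-decreasing and $1$-Lipschitz, we get $\clip\circ\kappa\in K$. Since $\clip$ also fixes $y$, we get $|y-\clip(\kappa(v))|\le|y-\kappa(v)|$. So $\clip\circ\kappa$ lowers the loss at least as much as $\kappa$ does.
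\end{proof}

\section{Extension to General Proper Losses}
\label{sec:proper}

The general theorem concerns losses of the form $\ell^{(\psi)}(y,t):=\psi(t)-yt$, where $\psi:\R\to\R$ is convex. We first show that every proper loss can be written this way. This explains the scope of the theorem, and is not used in its proof.

\begin{definition}[Proper loss]
Let $V\subseteq[0,1]$ be a non-empty interval and let $\ell:\{0,1\}\times V\to\R$. Put $\dual(v):=\ell(0,v)-\ell(1,v)$, so that the expected loss of predicting $v$ when $y\sim\ber(u)$ is
\[
L(u,v):=\ell(0,v)-u\,\dual(v).
\]
The loss is \emph{proper} if $L(u,u)\le L(u,v)$ for all $u,v\in V$.
\end{definition}

\begin{lemma}
\label{lm:envelope}
If $\ell$ is proper, then $\psi(t):=\sup_{u\in V}\big(ut+L(u,u)\big)$ is a finite convex function on $\R$, and $\ell(y,v)=\ell^{(\psi)}(y,\dual(v))$ for all $y\in\{0,1\}$ and $v\in V$. If $\psi$ is differentiable, then $\psi'$ takes values in $[0,1]$ and $\psi'(\dual(v))=v$ for all $v\in V$.
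\end{lemma}

\begin{proof}
Fix $v\in V$. For every $u\in V$, properness gives
\[
u\,\dual(v)+L(u,u)\le u\,\dual(v)+L(u,v)=\ell(0,v),
\]
with equality at $u=v$. Thus $\psi(\dual(v))=\ell(0,v)$, and subtracting $y\,\dual(v)$ gives the formula for $\ell(y,v)$. Now $\psi$ is a supremum of lines with slopes in $[0,1]$ and is finite at one point, so it is finite, convex, non-decreasing and $1$-Lipschitz. The line of slope $v$ touches it from below at $\dual(v)$. These facts give both statements about $\psi'$.
\end{proof}

We call $\dual(v)$ the dual prediction. By the lemma, $\psi'$ converts it back to the prediction $v$.

\begin{definition}[Dual post-processing gap and dual smooth calibration]
Let $\lambda>0$, and let $\psi:\R\to\R$ be differentiable with $\psi'$ taking values in $[0,1]$. Let $H_\lambda$ be the set of $\lambda$-Lipschitz maps $\eta:\R\to[-1,1]$. Let $K_\lambda:=\{\id+\eta/\lambda:\eta\in H_\lambda\}$, which is the set of maps $\kappa$ for which $\kappa-\id$ is $1$-Lipschitz and bounded in absolute value by $1/\lambda$. For $g:\X\to\R$ and the predictor $f=\psi'\circ g$, set\footnote{The difference of losses in the first line is at most $1/\lambda$ in absolute value, so its expectation always exists. It equals the difference of expected losses used by \citet{BGHN} whenever the latter is defined.}
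\begin{align*}
\pgap^{(\psi,\lambda)}_\cD(g)&:=\sup_{\kappa\in K_\lambda}\E\big[\ell^{(\psi)}(y,g(x))-\ell^{(\psi)}(y,\kappa(g(x)))\big],\\
\smce^{(\psi,\lambda)}_\cD(g)&:=\sup_{\eta\in H_\lambda}\big|\E[(y-f(x))\,\eta(g(x))]\big|.
\end{align*}
\end{definition}

\begin{theorem}[\citealp{BGHN}, Theorem 4.6 and the lemma following it]
\label{thm:dual}
Let $\psi:\R\to\R$ be convex and differentiable, and suppose that $\psi'$ is $\lambda$-Lipschitz with values in $[0,1]$, where $\lambda>0$. Every $g:\X\to\R$ and distribution $\cD$ satisfy
\[
\smce^{(\psi,\lambda)}_\cD(g)^2/2\ \le\ \lambda\,\pgap^{(\psi,\lambda)}_\cD(g)\ \le\ \smce^{(\psi,\lambda)}_\cD(g).
\]
Moreover, $f=\psi'\circ g$ satisfies $\smce_\cD(f)\le\smce^{(\psi,\lambda)}_\cD(g)$.
\end{theorem}

\begin{proof}
Write $t=g(x)$, $r=y-\psi'(t)$ and $W=\{\eta(t):\eta\in H_\lambda\}$. Since $W=-W$, the number $\sigma$ in Claim~\ref{claim:shrink} is $\smce^{(\psi,\lambda)}_\cD(g)$. For $w\in W$, the fundamental theorem of calculus gives
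\[
\lambda\big(\ell^{(\psi)}(y,t)-\ell^{(\psi)}(y,t+w/\lambda)\big)
=rw-\int_0^1 w\,\big(\psi'(t+sw/\lambda)-\psi'(t)\big)\,\mathrm ds.
\]
As $\psi'$ is non-decreasing and $\lambda$-Lipschitz, the integrand lies in $[0,sw^2]$, so the integral lies in $[0,w^2/2]$. Taking expectations and then the supremum over $w$ yields
\[
\sup_{w\in W}\E[rw-w^2/2]\ \le\ \lambda\,\pgap^{(\psi,\lambda)}_\cD(g)\ \le\ \sigma .
\]
The left side is at least $\sigma^2/2$ by Claim~\ref{claim:shrink}. The last assertion holds because $\eta\circ\psi'\in H_\lambda$ for every $\eta\in H$.
\end{proof}

For cross-entropy, $\dual(v)=\ln(v/(1-v))$ and $\psi(t)=\ln(1+e^t)$, so $0\le\psi''\le1/4$. Taking $\lambda=1/4$ gives
\[
2\,\smce_\cD(f)^2\le2\,\smce^{(\psi,1/4)}_\cD(g)^2\le\pgap^{(\psi,1/4)}_\cD(g)\le4\,\smce^{(\psi,1/4)}_\cD(g).
\]

\begin{remark}
The multicalibration theorem in Appendix E of \citet{BGHN} has the same proof. Given a non-empty class $C$ of functions $c:\X\times\R\to[-1,1]$, take $W=\{\beta\,c(x,t):c\in C,\ |\beta|\le1\}$. The two-sided bound then relates $\sup_{c\in C}|\E[r\,c(x,t)]|$ to the gap for the post-processings $t\mapsto t+\beta\,c(x,t)/\lambda$.
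\end{remark}

\section{Conclusion}

The equivalence between calibration and local optimality rests on one fact. If a class of bounded tests is closed under shrinking, then a quadratic penalty can reduce its best correlation $\sigma$ with the residual to no less than $\sigma^2/2$. The loss enters only when we compare its decrease with this penalized correlation.

{\bf Limitations.} Our proof simplifies the original argument and does not rest on a different principle. For Theorem~\ref{thm:sq} alone the saving is modest, since its original proof was already short. Most of the saving is in the passage to general proper losses. Appendix~\ref{sec:tight} shows that a proof of Theorem~\ref{thm:sq} cannot be shortened by exhibiting a simpler post-processing, but it does not rule out proofs that exhibit none.

\appendix

\section{Further Related Work}
\label{sec:related}

\paragraph{Descent Arguments.}
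Claim~\ref{claim:shrink} is a form of the standard estimate comparing the Frank--Wolfe gap with the progress of one step \citep{FW,Jaggi}. The integral in the proof of Theorem~\ref{thm:dual} is the usual proof of the descent lemma \citep{Nesterov}, which \citet{BGHN} also use. Suprema of a correlation minus a quadratic penalty, as in \eqref{eq:exact}, are familiar from offset Rademacher complexity \citep{LRS}.

\paragraph{Calibration and Loss Reduction.}
Turning a failed calibration test into a decrease in squared loss is the basic step in the multicalibration literature \citep{HKRR,BGHKN}. \citet{Semantic} give a multiclass version of the relationship in Theorem~\ref{thm:dual}. \citet{GSTT25} relate smooth calibration quadratically to the largest gain over Lipschitz proper losses and Lipschitz post-processings. \citet{GSTT26} simplify the proof of a different characterization of smooth calibration, in terms of the lower distance to calibration.

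\section{A Tight Example with a Unique Witness}
\label{sec:tight}

The lower bound in Theorem~\ref{thm:sq} comes from shrinking a test function by the factor $\smce_\cD(f)$ and then clipping. In the following example, no other post-processing certifies the bound.

\begin{lemma}
For every $\beta\in(0,1)$, there are $\cD$ and $f$ with $\smce_\cD(f)=\beta$ and $\pgap_\cD(f)=\beta^2$ such that the only $\kappa\in K$ lowering the expected squared loss by $\beta^2$ is $\kappa(v)=\clip(v+\beta)$.
\end{lemma}

\begin{proof}
Let $x$ be uniform on $[0,1-\beta]$, let $y\sim\ber(x+\beta)$ given $x$, and let $f(x)=x$. Then $\E[(y-x)\eta(x)]=\beta\,\E[\eta(x)]$, so $\smce_\cD(f)=\beta$. For $\kappa\in K$, conditioning on $x$ gives
\[
\E\big[(y-x)^2-(y-\kappa(x))^2\big]=\beta^2-\E\big[(\kappa(x)-x-\beta)^2\big].
\]
This is at most $\beta^2$. Since $\kappa$ is continuous, equality holds exactly when $\kappa(v)=v+\beta$ on $[0,1-\beta]$. In that case $\kappa=1$ on $[1-\beta,1]$, because $\kappa$ is non-decreasing and at most $1$. The resulting map $v\mapsto\clip(v+\beta)$ does belong to $K$.
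\end{proof}

\end{document}
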